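\documentclass[11pt,a4paper]{article}
\title{\bf Semi-log-convexity of open Jackson networks on $\mathbb{Z}_+^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\T{\mathcal{T}}
\def\one{\mathbf{1}}
\def\ee{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We ask whether the semi-log-convexity known for the ${\rm M}/{\rm M}/\infty$ queue survives when queues are connected into an open Jackson network. If every station has finitely many servers, it does exactly when every cut of the routing graph contains a directed cycle. If every station has infinitely many servers, it always does, and we find the optimal constant in each coordinate direction. A series of two or more queues is semi-log-convex if and only if all of them have infinitely many servers. The main tool is a Harnack inequality for finite-server networks, uniform in both endpoints and valid up to the boundary.
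\end{abstract}

\section{Introduction and main results}
Let $\Z_+=\{0,1,\dots\}$, $\N=\Z_+\setminus\{0\}$ and $[d]=\{1,\dots,d\}$. We study open Jackson networks \cite{Jackson} with $d$ stations, where station $i$ has $s_i\in\N\cup\{\infty\}$ exponential servers. Put $V=\{0\}\cup[d]$, the vertex $0$ being the exterior, and fix rates $r_{ij}\ge0$ for distinct $i,j\in V$. The \emph{routing graph} $(V,E)$, with $E=\{(i,j):r_{ij}>0\}$, is always assumed to be strongly connected. The queue lengths $(X_t)_{t\ge0}$ form a Markov chain with generator
$$
\mathcal{M}f(x)=\sum_{(i,j)\in E}r_{ij}\,(x_i\wedge s_i)\,[f(x-e_i+e_j)-f(x)],\quad x\in\Z_+^d.
$$
Here $e_1,\dots,e_d$ is the standard basis, and by convention $e_0=0$, $s_0=1$ and $x_0=\infty$. We write $(A_t)_{t\geq0}$ for the semigroup and $A_t(x,y)$ for the transition probabilities. For $h\in\Z^d$ and $t>0$, set
$$
\Delta_hg(x)=g(x+h)+g(x-h)-2g(x),\qquad \kappa_t(h)=\inf_{f,x}\Delta_h[\log A_tf](x),
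$$
where $f\ge0$ is non-zero with $A_tf$ finite, and $x\pm h\in\Z_+^d$. The network is called \emph{semi-log-convex} if $\kappa_t(e_i)>-\infty$ for all $i\in[d]$ and $t>0$.

The ${\rm M}/{\rm M}/\infty$ queue is the case $d=1$, $s_1=\infty$, $r_{01}=\lambda$, $r_{10}=\mu$. With $\rho=\lambda/\mu$ and $p=e^{-\mu t}$, Gozlan et al.\ \cite[Proposition 3.1]{GLMRS} obtained
\begin{equation}\label{old}
\kappa_t(1)\ge\log\left[\frac1{12}\left(1-\frac1{(1+a)^2}\right)\right],\qquad a=\frac{\rho(1-p)^2}{p}.
\end{equation}
Chen and Li \cite[Theorem 1.1]{CL} state \eqref{old} without the factor $\frac1{12}$; see, however, Remark \ref{rem}(2).

Bounds of this kind drive the work of Eldan and Lee \cite{EL} and Lehec \cite{Lehec} on the Gaussian form of Talagrand's convolution conjecture. The conjecture has since been settled on the Boolean cube \cite{Chen,LGF} and for tensor powers of finite chains \cite{Marsh}, where the coordinates move independently. They are also close to the discrete Li--Yau inequalities of \cite{DKZ}, which bound the graph Laplacian of $\log A_tf$ under a curvature-dimension condition. None of these results says what becomes of \eqref{old} when the output of one queue feeds another, and we have not found this question in the literature.

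For finitely many servers the answer is purely combinatorial. The \emph{cut} of $B\subset[d]$ is the set of edges, of either orientation, joining $B$ and $V\setminus B$. A pair of opposite edges counts as a directed cycle. Write $h(B)=\sum_{i\in B}h_i$. Our main result is the following.

\begin{theorem}\label{main}
Assume that $s_i<\infty$ for all $i$. Let $t>0$ and $h\in\Z^d$. Then $\kappa_t(h)>-\infty$ if and only if $h(B)=0$ for every $B\subset[d]$ whose cut contains no directed cycle. In particular, the network is semi-log-convex if and only if the cut of every non-empty $B\subset[d]$ contains a directed cycle.
\end{theorem}

The proofs in \cite{GLMRS,CL} start from the explicit binomial--Poisson kernel. No comparable formula is available here, apart from special cases such as single servers in series \cite{DW}. The real difficulty is the boundary of $\Z_+^d$, and we overcome it by a Harnack inequality that needs no condition on the cuts.

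\begin{theorem}\label{harnack}
Assume that $s_i<\infty$ for all $i$, and let $t>0$. There is a constant $C$, depending only on the network and on $t$, such that
$$
C^{-1}A_t(x,y)\le A_t(x+e_j,y+e_j)\le C A_t(x,y),\quad x,y\in\Z_+^d,\ j\in[d].
$$
\end{theorem}

With infinitely many servers at every station, customers move independently. Let $p_{ij}=p_{ij}(t)$ be the probability that a customer starting at station $i$ is at station $j$ at time $t$, and put
$$
q_i=1-\sum_{j\in[d]}p_{ij},\quad b_j=\sum_{i\in[d]}r_{0i}\int_0^tp_{ij}(\tau)\,{\rm d}\tau,\quad a_i=\min_{j:\,p_{ij}>0}\frac{q_ib_j}{p_{ij}},\quad \gamma_i=\max_{m\in\N}\frac{m}{(m+a_i)^2}.
$$
Strong connectivity gives $q_i,b_j>0$, so that $a_i>0$ and $\gamma_i<1$.

\begin{theorem}\label{infinite}
Assume that $s_i=\infty$ for all $i\in[d]$. For every $t>0$ and $h\in\Z^d$,
\begin{equation}\label{inf-1}
\kappa_t(h)\ge\sum_{i,j\in[d]}|h_i||h_j|\log\big(1-\sqrt{\gamma_i\gamma_j}\big).
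\end{equation}
Equality holds in the coordinate directions: $\kappa_t(e_i)=\log(1-\gamma_i)$.
\end{theorem}

\begin{corollary}\label{series}
Let $d\ge2$, let the routing graph be $0\to1\to\dots\to d\to0$, and let $s_i\in\N\cup\{\infty\}$ be arbitrary. The network is semi-log-convex if and only if $s_1=\dots=s_d=\infty$.
\end{corollary}

\begin{remark}\label{rem}
(1) By Theorem \ref{main}, every ${\rm M}/{\rm M}/s$ queue is semi-log-convex. Yet for two ${\rm M}/{\rm M}/1$ queues in series, $\kappa_t(h)=-\infty$ for all $h\ne0$ and $t>0$. The cut condition holds whenever the two-way edges connect $V$, but it is strictly weaker, as the graph with edges $0\rightleftarrows1$, $2\rightleftarrows3$ and $0\to2\to1\to3\to0$ shows.

(2) For $d=1$ we have $a_1=a$, and $m=1$ attains the maximum defining $\gamma_1$ if and only if $a\le\sqrt2$. Hence the inequality of \cite[Theorem 1.1]{CL} is optimal for $a\le\sqrt2$ and false for $a>\sqrt2$. (The case $m=2$ of step (3)(i) in the proof of \cite[Lemma 2.1]{CL} requires $a^2\le2$.) For example, let $\rho=4$, $p=\frac12$, and let $f$ be the indicator of $\{2\}$. Then $e^2A_tf$ equals $2,2,\frac74$ at $0,1,2$, and $\log\frac78<\log\frac89$. The qualitative conclusion of \cite{CL} does hold, in every infinite-server network: since $\gamma_i\le1/(4a_i)$, the right-hand side of \eqref{inf-1} tends to $0$ as $t\to\infty$.

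(3) We do not track the constants in Theorems \ref{main} and \ref{harnack}. Networks mixing finite and infinite $s_i$ are treated only in Corollary \ref{series}.
\end{remark}

Theorem \ref{harnack} is proved in Section 2, and the other results in Section 3.

\section{Proof of Theorem \ref{harnack}}
In this section all $s_i$ are finite, $s=\max_is_i$, and $t>0$ is fixed. Positive constants $c,C$ may depend on the network and on $t$, but never on the states. We write $|\cdot|$ for the $\ell^1$ norm or the length of a word, $\one_B=\sum_{i\in B}e_i$, $\one=\one_{[d]}$, and $\bar v=(v,v)\in\Z^{2d}$ for $v\in\Z^d$.

We first replace $A_t$ by a sum over words. For $\sigma=(i,j)\in E$ set $\varrho_\sigma=ts_ir_{ij}$, and let $\Lambda=\sum_\sigma\varrho_\sigma$ and $\phi_i(n)=(n\wedge s_i)/s_i$. A word $\omega=\sigma_1\cdots\sigma_N$ with letters $\sigma_p=(i_p,j_p)\in E$ defines a trajectory $x^0=x$, $x^p=x^{p-1}-e_{i_p}+e_{j_p}$. It is \emph{admissible} if this trajectory stays in $\Z_+^d$. With $\varrho(\omega)=\prod_p\varrho_{\sigma_p}$, put
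$$
W_x(\omega)=\frac{\varrho(\omega)}{N!}\prod_{p=1}^N\phi_{j_p}(x^p_{j_p})
$$
for admissible $\omega$, and $W_x(\omega)=0$ otherwise. Note that $W_x(\omega)$ is non-decreasing in $x$, and that every factor $\phi$ above lies in $[1/s,1]$. For $z=(x,y)\in\Z^{2d}$, let $K(z)$ be the sum of $W_x(\omega)$ over the words leading from $x$ to $y$. It is positive exactly on $\Z_+^{2d}$. For such $z$, the weights $W_x(\omega)/K(z)$ define a probability $\PP_z$ on these words.

The probability that the jumps of $X$ during $[0,t]$ spell an admissible word $\omega$ is $\frac{\varrho(\omega)}{N!}\prod_p\phi_{i_p}(x^{p-1}_{i_p})$ times a factor in $[e^{-\Lambda},1]$. The ratio of the two products of $\phi$'s telescopes to $\Pi(y)/\Pi(x)$, where $\Pi(x)=\prod_{i\in[d]}\prod_{n=1}^{x_i}\phi_i(n)\in[s^{-sd},1]$. Consequently,
\begin{equation}\label{compare}
cK(x,y)\le A_t(x,y)\le CK(x,y),\quad x,y\in\Z_+^d.
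\end{equation}

We shall use the Lorentzian polynomials of Br\"and\'en and Huh \cite{BH}. These are the homogeneous polynomials with non-negative coefficients and M-convex support, all of whose quadratic partial derivatives have at most one positive eigenvalue. The integer points of a box with a given coordinate sum form an M-convex set. We need three facts.
\begin{itemize}
\item[(L1)] The class is closed under limits in a fixed degree, products, partial derivatives, non-negative linear substitutions, taking the multi-affine part, and the operators $1+\epsilon v\partial_w$, where $\epsilon\ge0$ and $v,w$ are variables \cite[Proposition 2.7, Theorems 2.10 and 2.25, Corollaries 2.32 and 3.5]{BH}.
\item[(L2)] The polynomial $\sum_pc_pX^{r-p}Y^p$ with $c_p\geq0$ is Lorentzian if and only if $c_p/\binom rp$ is log-concave without internal zeros \cite[Example 2.26]{BH}.
\item[(L3)] Let $T$ be a degree-preserving linear operator on the polynomials of degree at most $D_i$ in $w_i$. If its symbol $T\big[\prod_i(w_i+w_i')^{D_i}\big]$ is Lorentzian, then $T$ preserves Lorentzian polynomials \cite[Theorem 3.2]{BH}.
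\end{itemize}

The first lemma says that $\log K$ has approximate tangent planes. Let
$$\T=\{0\}\cup\{(e_i,0),\,(0,-e_i):i\in[d]\}\subset\Z^{2d}.$$
We say that a linear form $\ell$ on $\R^{2d}$ \emph{supports} $K$ at $z\in\Z_+^{2d}$ if
\begin{align}
K(z+m(\xi-\eta))&\le\big(2e^{\ell(\xi-\eta)}\big)^mK(z),&&\xi,\eta\in\T,\ m\in\N,\label{sup-1}\\
K(z')&\le(2|z'-z|)^{|z'-z|}\,e^{\ell(z'-z)}K(z),&&z'\in\Z^{2d}\setminus\{z\}.\label{sup-2}
\end{align}

\begin{lemma}\label{tangent}
Let $z=(x,y)\in\Z_+^{2d}$ and $k\in[d]$, with $x_k,y_k\ge1$. Then some $\ell$ supports $K$ at $z$ and satisfies $K(z-\bar e_k)=e^{-\ell(\bar e_k)}K(z)$.
\end{lemma}

\begin{remark}
Lorentzian polynomials were applied to contingency tables and flow polytopes in \cite{BLP}. Propagating such a property along a semigroup goes back to \cite{BBL} for symmetric exclusion; see also \cite{BH,Jiang}. Inequality \eqref{sup-2} is a form of the local-to-global principle of \cite{ALOVV}.
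\end{remark}

\begin{proof}[Proof of Lemma \ref{tangent}]
(1) For $j\in V$, let $U_j$ act on the variable $w_j$ by
$$U_j\frac{w_j^n}{n!}=\phi_j(n+1)\frac{w_j^{n+1}}{(n+1)!}.$$
We claim that $1+\epsilon U_j\partial_{w_i}$ preserves Lorentzian polynomials for $\epsilon\geq0$. It is the composition of $1+\epsilon v\partial_{w_i}$, where $v$ is a new variable, with $T(f_0+vf_1)=f_0+U_jf_1$. Take the degree bounds $1$ in $v$ and $D$ in $w=w_j$. Up to a constant and a product of non-negative linear forms, the symbol of $T$ is
$$
v'\,\frac{(w+w')^D}{D!}+\sum_{m=0}^{D+1}\phi_j(m)\frac{w^m}{m!}\frac{(w')^{D+1-m}}{(D+1-m)!}.
$$
Its support consists of all exponents of total degree $D+1$ with degree at most $1$ in $v'$ and at most $D$ in $w'$, so it is M-convex. A quadratic derivative involving $\partial_{v'}$ is a multiple of $(w+w')^2$. The others have, in the variables $(v',w,w')$, the Hessians
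$$
\begin{pmatrix}0&1&1\\1&\phi_j(m+2)&\phi_j(m+1)\\1&\phi_j(m+1)&\phi_j(m)\end{pmatrix},\quad 0\le m<D.
$$
Since $\phi_j$ is concave, such a form is non-positive on the plane $w+w'=0$. It therefore has at most one positive eigenvalue, and the claim follows from (L1) and (L3).

(2) By (1) and Trotter's formula, for $L\in\N$ the polynomial
$$
G=\exp\Big(\sum_{\sigma=(i,j)\in E}\varrho_\sigma U_j\partial_{w_i}\Big)\prod_{i\in V}\frac{(u_i+w_i)^{2L}}{(2L)!}=\sum_\alpha g(\alpha)\frac{(u,w)^\alpha}{\alpha!}
$$
is Lorentzian. Regard $0$ as one more station, holding $L+y([d])-x([d])$ customers initially and $L$ finally. This extends $x,y$ to vectors $\tilde x,\tilde y$ indexed by $V$. Put $\alpha(z)=((2L-\tilde x_i)_{i\in V},\tilde y)$. Expanding the exponential shows that, for large $L$, $g(\alpha(z))$ is the sum defining $K(z)$, restricted to the words that keep station $0$ non-negative. Hence
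\begin{equation}\label{limit}
\lim_{L\to\infty}g(\alpha(z))=K(z),\quad z\in\Z^{2d}.
\end{equation}
Attach the variables $u_0,u_i,w_i$ to the elements $0,(e_i,0),(0,-e_i)$ of $\T$, and let $\ee_\xi$ be the unit exponent attached to $\xi$. Then $\alpha(z+\xi-\eta)=\alpha(z)-\ee_\xi+\ee_\eta$.

(3) Now fix $z$ as in the lemma, and write $\alpha=\alpha(z)$ and $R(\xi,\eta)=K(z+\xi-\eta)/K(z)$. We show that
\begin{equation}\label{triangle}
R(\xi,\eta)R(\eta,\zeta)\le2R(\xi,\zeta),\quad \xi,\eta,\zeta\in\T.
\end{equation}
We may assume that $\eta\notin\{\xi,\zeta\}$ and that the left-hand side is positive. Then $\beta=\alpha-\ee_\xi-\ee_\eta\ge0$ for large $L$. The Hessian $H$ of $\partial^\beta G$ has non-negative entries, at most one positive eigenvalue, and $H_{\eta\eta}>0$. So the matrix $(H_{p\eta}H_{\eta q}-H_{\eta\eta}H_{pq})_{p,q}$ is positive semi-definite, with diagonal entries at most $H_{p\eta}^2$. It follows that $H_{\eta\eta}H_{\xi\zeta}\le2H_{\xi\eta}H_{\eta\zeta}$, which tends to \eqref{triangle} by \eqref{limit}.

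Take $\zeta=(e_k,0)$ and set $\theta_\xi=\log R(\xi,\zeta)$ whenever this is finite. The only exceptions are $\xi=(0,-e_i)$ with $y_i=0$. For these, $R(\xi,\eta)=0$ for all $\eta\ne\xi$, and we take $\theta_\xi$ to be a sufficiently negative real number. By \eqref{triangle},
\begin{equation}\label{potential}
R(\xi,\eta)\le2e^{\theta_\xi-\theta_\eta},\quad\xi,\eta\in\T.
\end{equation}
As $\T\setminus\{0\}$ is a basis, $\ell(\xi)=\theta_\xi-\theta_0$ defines a linear form. Since $-\bar e_k=(0,-e_k)-\zeta$ and $\theta_\zeta=0$, the asserted equality holds.

(4) Let $\xi\ne\eta$. Differentiate $G$ in all other variables as prescribed by $\alpha$, and then set them to zero. By (L2), $m\mapsto g(\alpha+m(\ee_\eta-\ee_\xi))$ is log-concave without internal zeros. Together with \eqref{limit} and \eqref{potential}, this gives \eqref{sup-1}.

For \eqref{sup-2}, assume $K(z')>0$ and write $z'-z=\sum_{p=1}^r(\xi_p-\eta_p)$, with $r\le|z'-z|$ and $\xi_p\ne\eta_q$ for all $p,q$. Then $\beta=\alpha-\sum_p\ee_{\xi_p}\ge0$ for large $L$. Evaluate $\partial^\beta G$ at $\sum_p(X_p\ee_{\xi_p}+Y_p\ee_{\eta_p})$, take the multi-affine part, and substitute $X_p=e^{\theta_{\xi_p}}X$ and $Y_p=e^{\theta_{\eta_p}}Y$. After division by $\exp(\sum_p\theta_{\xi_p})$, we get a Lorentzian polynomial $\sum_pc_pX^{r-p}Y^p$ with
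$$
c_0=g(\alpha),\quad c_1=\sum_{p,q}g(\alpha-\ee_{\xi_p}+\ee_{\eta_q})e^{\theta_{\eta_q}-\theta_{\xi_p}},\quad c_r=g(\alpha(z'))e^{-\ell(z'-z)}.
$$
By (L2), $c_r/c_0\le(c_1/(rc_0))^r$. By \eqref{potential}, the limit of the right-hand side is at most $(2r)^r$, and \eqref{sup-2} follows.
\end{proof}

It remains to bound the slopes $\ell(\bar e_j)$. Under $\PP_z$, different stations may see numbers of jumps of very different orders. The next lemma, which is the heart of the proof, controls a station in terms of the much busier ones. For $S\subset[d]$, let $n_S(\omega)$ be the number of letters of $\omega$ with an endpoint in $S$, and let $n_j=n_{\{j\}}$.

\begin{lemma}\label{key}
For every $L\ge1$ there is a constant $C_L$ with the following property. Let $\ell$ support $K$ at $z=(x,y)$, and put $\delta_i=\ell(\bar e_i)$. If $j\in S\subset[d]$, $x_j,y_j\ge1$ and
\begin{equation}\label{key-1}
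\PP_z\big(n_S\le L(n_j+1)\big)\ge1/L,
\end{equation}
then
\begin{equation}\label{key-2}
\delta_j\le C_L\Big(1+\sum_{i\in[d]\setminus S}\delta_i^+\Big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{key}]
Constants may now depend on $L$. Write $F=[d]\setminus S$ and $n=n_S$, and call a letter \emph{inner} if it has an endpoint in $S$.

(1) \emph{Shuffles.} Each word is a shuffle of its subword $w$ of inner letters and the complementary subword $u$. The total weight $W_x$ of the shuffles of a given pair is
\begin{equation}\label{shuffle}
\frac{\varrho(u)}{|u|!}\,\frac{\varrho(w)}{|w|!}\,\Phi_x(w)\,\Psi_x(u,w).
\end{equation}
Here $\Phi_x(w)$ is the product of the factors $\phi_i$ with $i\in S$, times the indicator that the $S$-coordinates stay non-negative. Likewise, $\Psi_x(u,w)$ is the mean of the corresponding quantity for $F$ under a uniform shuffle. That quantity equals $1$ if the $F$-coordinates never fall below $s$.

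(2) \emph{Deletions.} Let $\Omega$ be a set of admissible words from $x$ to $y$ with $n=N$, and let $z'=(x',y')$. Suppose that from every $\omega\in\Omega$ one can delete at least $D$ inner letters so as to get an admissible word $\omega'$ from $x'$ to $y'$, whose $F$-coordinates after each retained letter are no smaller than in $\omega$. Then
\begin{equation}\label{delete}
\PP_z(\Omega)\le s^Ne^\Lambda\frac{\Lambda^D}{D!}\,\frac{K(z')}{K(z)}.
\end{equation}
Indeed, at most $N$ retained factors $\phi$ decrease, each by at most the factor $s$. So the words $\omega$ that yield a given $\omega'$ by $p$ deletions have total weight at most
$$
s^NW_{x'}(\omega')\binom{|\omega'|+p}{p}\frac{|\omega'|!}{(|\omega'|+p)!}\Lambda^p=s^NW_{x'}(\omega')\frac{\Lambda^p}{p!}.
$$
Summing over $p\ge D$ and over $\omega'$ gives \eqref{delete}.

(3) \emph{Routes.} Assign the letters of an admissible word to individual customers, first come first served, each arrival from $0$ being a new customer. A \emph{passage} is a maximal stay of one customer in $S$, together with the jumps entering and leaving $S$, if any. Every inner letter belongs to exactly one passage. A passage is a walk in $(V,E)$. It starts in $S$ only if the customer is there initially, and ends in $S$ only if the customer is there finally.

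As long as a passage visits some station of $S$ twice, erase the letters between two such visits, following any fixed rule. The walk that remains is the \emph{route} of the passage. It has at most $d+1$ letters, so the number of possible routes is bounded by a constant $Q$.

Deleting all erased letters from a word keeps it admissible, since the customers concerned simply wait. It changes neither the endpoints nor the $F$-coordinates. Apply \eqref{delete} with $z'=z$ and $D=\lceil N/(4L)\rceil$. The bounds are summable in $N$, so there is a constant integer $N_0\ge2L$ such that
\begin{equation}\label{loops}
\PP_z\big(n>N_0\text{ and at least }n/(4L)\text{ letters are erased}\big)\le1/(3L).
\end{equation}
We now distinguish two cases.

(4) \emph{The case $\PP_z(n\le N_0)\ge1/(3L)$.} Consider a pair $(u,w)$ with $|w|\le N_0$ that contributes to $K(z)$. Remove directed cycles from the multiset of letters of $w$ until none is left. List the remaining letters according to a topological order of their tails, and call the result $w'$. It has the same displacement as $w$, and at each station all arrivals precede all departures.

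Let $M=2N_0+s$ and $z'=(x',y')=z-\bar e_j+M\bar\one_F$. Along $w'$, each $S$-coordinate first rises from $x_i'\ge0$ and then falls to $y_i'\ge0$. Hence $\Phi_{x'}(w')\ge s^{-N_0}$. Along $u$ alone, started at $x$, the $F$-coordinates are at least $-N_0$. Hence $\Psi_{x'}(u,w')=1$. There are boundedly many words $w$, so \eqref{shuffle} gives $K(z')\ge cK(z)$. By \eqref{sup-2}, $-\delta_j+M\sum_{i\in F}\delta_i\ge-C$, which implies \eqref{key-2}.

(5) \emph{The case $\PP_z(n\le N_0)<1/(3L)$.} By \eqref{key-1} and \eqref{loops}, with probability at least $1/(3L)$ we have $n>N_0$, $n_j\ge n/(2L)$, and fewer than $n/(4L)$ erased letters. A route has at most two letters touching $j$. On this event, therefore, at least $n/(8L)$ passages have a non-empty route through $j$. Put $\varepsilon=1/(8LQ)$. By the pigeonhole principle, there is a route $P$ through $j$, leading from some $a$ to some $b$ in $k\ge1$ letters, such that
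$$
\Omega=\{n\ge1\text{ and at least }\varepsilon n\text{ passages have route }P\}
$$
satisfies $\PP_z(\Omega)\ge\varepsilon$. Let $n_*\ge1$ be a median of $n$ conditionally on $\Omega$. We shall see that removing a copy of $P$ gains a factor $n_*^k$, while adding one around $w$ loses no more than that.

(i) On $\Omega\cap\{n=N\}$, delete $m=\lceil\varepsilon N\rceil$ whole passages with route $P$, and adjust the customers as follows for each of them. If $a\in S$, remove the customer from the initial state; if $a\in F$, let it stay at $a$ until the end. If $b\in S$, the final state loses a customer at $b$; if $b\in F$, add an initial customer at $b$ who performs the rest of the itinerary. Nothing is needed at the vertex $0$. The resulting word is admissible, no $F$-coordinate decreases, and the endpoints are $z+mv$, where
$$
v=-(e_a,e_b)+1_{\{a\notin S\}}\bar e_a+1_{\{b\notin S\}}\bar e_b.
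$$
In every case $v$ is a difference of two elements of $\T$. We use \eqref{delete} with $D=km$, then \eqref{sup-1}, and then the bounds $N\le m/\varepsilon$ and $(km)!\ge(\varepsilon N/e)^{km}$. This gives
$$
\PP_z(\Omega\cap\{n=N\})\le\big(C_1e^{\ell(v)}N^{-k}\big)^{\lceil\varepsilon N\rceil}.
$$
With $\tau=C_1e^{\ell(v)}n_*^{-k}$, summation over $N\ge n_*$ yields $\varepsilon/2\le(1+1/\varepsilon)\sum_{m\ge1}\tau^m$. Thus $\tau\ge c$, that is,
\begin{equation}\label{gain}
\ell(v)\ge k\log n_*-C.
\end{equation}

(ii) Split $P=P_1P_2$ at $j$, where one part may be empty. Let $M=2k+s$ and
$$z'=(x',y')=z+(e_a,e_b)-\bar e_j+M\bar\one_F.$$
For each pair $(u,w)$ contributing to $K(z)$, replace $w$ by $w'=P_1wP_2$. This map is injective, and the shuffles of $(u,w')$ lead from $x'$ to $y'$. On the $S$-coordinates, $P_1$ carries one extra customer over the configuration $x-e_j\ge0$ and produces $x$. Then $w$ leads to $y$, and $P_2$ carries one customer over $y-e_j\ge0$. Hence $\Phi_{x'}(w')\ge s^{-k}\Phi_x(w)$.

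To compare the factors $\Psi$, read the letters of $u$ and of $w$ at the order statistics of two independent uniform samples from $[0,1]$. For $w'$, add $k$ independent uniform points to the second sample. Both shuffles are then uniform. At a time when $p$ letters of $w$ have been read, between $p$ and $p+k$ letters of $w'$ have been read, so the two displacements differ by at most $2k$ in every coordinate. If the $F$-coordinates stay non-negative in the first shuffle, they therefore stay at least $s$ in the second. Hence $\Psi_{x'}(u,w')\ge\Psi_x(u,w)$.

Now \eqref{shuffle} gives $K(z')\ge cK(z)\,\E_z[(n+k)^{-k}]\ge c\,n_*^{-k}K(z)$. By \eqref{sup-2},
\begin{equation}\label{loss}
\ell(z'-z)\ge-k\log n_*-C.
\end{equation}

When \eqref{gain} and \eqref{loss} are added, both $\log n_*$ and $\ell(e_a,e_b)$ cancel. We are left with $\delta_j\le C+(M+2)\sum_{i\in F}\delta_i^+$, which proves \eqref{key-2}.
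\end{proof}

\begin{proof}[Proof of Theorem \ref{harnack}]
By monotonicity, $K(z)\le K(z+\bar e_j)\le K(z+\bar\one)$. In view of \eqref{compare}, it suffices to prove
\begin{equation}\label{shift}
K(z+\bar\one)\le CK(z),\quad z\in\Z_+^{2d}.
\end{equation}
Put $z^*=z+\bar\one$. We first rank the stations by their activity at $z^*$, and then remove the extra customers, starting from the least busy station.

(1) Let $\ell$ support $K$ at $z^*$. For non-empty $S$ we have $n_S\le d\max_{j\in S}n_j$, so some $j\in S$ satisfies \eqref{key-1} with $L=d$. Start from $S=[d]$ and remove such stations one at a time. Lemma \ref{key} then gives $\ell(\bar e_i)\le C$ for every $i$.

Let $N_\sigma$ count the letters equal to $\sigma=(i,j)$. Deleting one such letter and adding $e_j$ to the initial state raises the trajectory by $e_j$ before that letter and by $e_i$ after it. Inserting $\sigma$ anywhere and adding $e_i$ to the initial state raises it by $e_i$ before and by $e_j$ after. Counting words with a marked letter, we obtain
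$$
\E_{z^*}N_\sigma\le\varrho_\sigma\frac{K(z^*+(e_j,e_i))}{K(z^*)},\qquad \E_{z^*}\frac1{N_\sigma+1}\le\frac s{\varrho_\sigma}\,\frac{K(z^*+(e_i,e_j))}{K(z^*)}.
$$
By \eqref{sup-1}, the product of the right-hand sides is at most $4se^{\ell(\bar e_i)+\ell(\bar e_j)}\le C$. Let $\nu_\sigma=\E_{z^*}(N_\sigma+1)$. Then $\E_{z^*}[\nu_\sigma/(N_\sigma+1)]\le C$, and Markov's inequality gives
\begin{equation}\label{tight}
\PP_{z^*}(\Omega_J^c)\le C/J,\qquad\Omega_J=\{\nu_\sigma/J\le N_\sigma+1\le J\nu_\sigma\text{ for all }\sigma\in E\},\quad J\ge1.
\end{equation}
Let $\nu(j)$ be the sum of $\nu_\sigma$ over the at most $2d$ edges touching $j$, and relabel the stations so that $\nu(1)\ge\dots\ge\nu(d)$. On $\Omega_J$,
\begin{equation}\label{order}
n_{\{j,\dots,d\}}\le dJ\nu(j)\le2d^2J^2(n_j+1),\quad j\in[d].
\end{equation}

(2) Let $z^k=z+\bar e_1+\dots+\bar e_k$, so that $z^0=z$ and $z^d=z^*$. We show by downward induction that $K(z^k)\ge c_kK(z^*)$, with $c_k>0$ independent of $z$. Suppose this holds for some $k\ge1$. By monotonicity of the weights, $\PP_{z^k}\le c_k^{-1}\PP_{z^*}$. By \eqref{tight}, there is a constant $J$ with $\PP_{z^k}(\Omega_J)\ge\frac12$.

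Let $\ell'$ be given by Lemma \ref{tangent} for the point $z^k$ and the index $k$. By \eqref{order}, Lemma \ref{key} applies at $z^k$ with $L=2d^2J^2$ and $S=\{j,\dots,d\}$, successively for $j=1,\dots,k$. It yields $\ell'(\bar e_k)\le C$. Therefore $K(z^{k-1})=e^{-\ell'(\bar e_k)}K(z^k)\ge e^{-C}c_kK(z^*)$. This closes the induction and proves \eqref{shift}.
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{infinite} and Corollary \ref{series}}
As in \cite{GLMRS,CL}, the Cauchy--Schwarz inequality reduces the problem to point masses:
\begin{equation}\label{point}
\kappa_t(h)=\inf_{x,y}\log\frac{A_t(x+h,y)A_t(x-h,y)}{A_t(x,y)^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $H=|h|\ge1$. Constants may now depend on $h$.

(1) \emph{Sufficiency.} For $N\in\Z^E$, put $\partial N=\sum_{\sigma=(i,j)}N_\sigma(e_j-e_i)$. For $N\ge0$, put $\pi(N)=\prod_\sigma\varrho_\sigma^{N_\sigma}/N_\sigma!$, and let $\psi_x(N)$ be the probability that a uniformly random word with letter counts $N$ is admissible from $x$. Omitting the factors $\phi$ from $K$ gives
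$$
K^*(x,y)=\sum_{N\ge0,\ \partial N=y-x}\pi(N)\psi_x(N).
$$
Clearly $K(z)\le K^*(z)\le K(z+s\bar\one)$. So, by \eqref{shift}, for every fixed $M\in\N$,
\begin{equation}\label{room}
K^*(z+M\bar\one)\le C_MK(z),\quad z\in\Z_+^{2d}.
\end{equation}

Fix $x,y$ with $x\pm h,y\in\Z_+^d$. Choose $U\subset E$ such that the set $\mathcal N$ of those $N$ with $\{\sigma:N_\sigma\ge H\}=U$ carries at least the fraction $2^{-|E|}$ of the sum $K^*(x,y)$. Let $\chi\in\Z_+^E$ be $H$ times the sum of the indicators of all simple directed cycles in $E\setminus U$. Then $\partial\chi=0$.

View $U\cup\operatorname{supp}\chi$ as an undirected graph on $V$, and let $B$ be a component not containing $0$. The cut of $B$ misses both $U$ and $\operatorname{supp}\chi$. It therefore contains no directed cycle, and $h(B)=0$ by assumption. Take a spanning tree and a root in each component, with $0$ as the root of its own component. Send the signed amount $h_i$ from the root to $i$ along the tree, for each $i\in[d]$. This gives $g\in\Z^E$, supported on $U\cup\operatorname{supp}\chi$, with $\partial g=h$ and $|g_\sigma|\le H$.

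For $N\in\mathcal N$, set $N^\pm=N+\chi\mp g$. Since $N+\chi\ge H$ on the support of $g$, we have $N^\pm\ge0$, and $\partial N^\pm=y-(x\pm h)$. Moreover, $m!^2\ge4^{-H}(m+k)!(m-k)!$ for $m\ge H\ge|k|$, and $N_\sigma<H$ on the support of $\chi$. Hence
$$
\pi(N^+)\pi(N^-)\ge c\,\pi(N+\chi)^2\ge c'\pi(N)^2.
$$
Choose a constant integer $M\ge H+|\chi|+|g|$. Couple the random words by giving all letters independent uniform times, shared by the letters common to $N$ and $N^\pm$. This shows that $\psi_{x\pm h+M\one}(N^\pm)\ge\psi_x(N)$. The maps $N\mapsto N^\pm$ are injective on $\mathcal N$, so the Cauchy--Schwarz inequality gives
$$
K^*(x+h+M\one,y+M\one)\,K^*(x-h+M\one,y+M\one)\ge c\Big(\sum_{N\in\mathcal N}\pi(N)\psi_x(N)\Big)^2\ge c'K(x,y)^2.
$$
By \eqref{room}, \eqref{compare} and \eqref{point}, $\kappa_t(h)>-\infty$.

(2) \emph{Necessity.} Let $\hat A_t$ be the semigroup of the \emph{saturated} network $\hat X$, in which every finite-server station always works at full rate and may hold a negative number of customers. Add $n$ to the finite-server coordinates of $x$ and $y$ in \eqref{point}, and let $n\to\infty$. The kernels converge to those of $\hat X$, which makes finitely many jumps in $[0,t]$. If $\kappa_t(h)>-\infty$, the Cauchy--Schwarz inequality then gives
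\begin{equation}\label{sat}
\hat A_tf(x)^2\le C\,\hat A_tf(x+h)\,\hat A_tf(x-h),\quad f\ge0.
\end{equation}

Suppose that $h(B)\ne0$ and that the cut of $B$ contains no directed cycle. Then there is $\theta:V\to\Z$ with $\theta_0=0$ and $\theta_j\le\theta_i-1$ for all edges $(i,j)$ of the cut. Fix $x$ and $T>1$, and take
$$f(y)=T^{\theta\cdot y}\,1_{\{y(B)=x(B)\}}.$$
If $N_{ij}$ is the number of jumps along $(i,j)$ up to time $t$, then
$$T^{\theta\cdot(\hat X_t-\hat X_0)}=\prod_{(i,j)\in E}T^{(\theta_j-\theta_i)N_{ij}}=YZ,$$
where $Y$ is the product over the cut and $Z$ is the rest. The $N_{ij}$ are independent Poisson variables. So $Z$ is independent of the jumps across the cut, and its mean is finite and the same from $x$ and from $x\pm h$. If no jump crosses the cut, then $Y=1$ and $\hat X_t(B)=\hat X_0(B)$. Otherwise $Y\le1/T$. Consequently,
\begin{equation}\label{tilt}
\hat A_tf(x)\ge c\,T^{\theta\cdot x}\,\E Z,\qquad\hat A_tf(x\pm h)\le T^{-1}T^{\theta\cdot(x\pm h)}\,\E Z,
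\end{equation}
where $c>0$ is the probability that no jump crosses the cut. As $T\to\infty$, this contradicts \eqref{sat}.

The last assertion of the theorem follows by taking $h=e_i$ for each $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{infinite}]
Customers are independent, and those who arrived after time $0$ contribute independent Poisson counts with means $b_j$. Thus
$$
\sum_yA_t(x,y)w^y=e^{\sum_jb_j(w_j-1)}\prod_{i\in[d]}\Big(q_i+\sum_jp_{ij}w_j\Big)^{x_i}.
$$
Fix $y$. With $D_i=\sum_jp_{ij}\,\partial/\partial\beta_j$, this means that
$$
A_t(x,y)=\frac{e^{-b([d])}}{y!}\,G_x(b),\qquad G_x(\beta)=\prod_{i\in[d]}(q_i+D_i)^{x_i}\beta^y.
$$

(1) The polynomial $G_x$ is stable, that is, it has no zero with all $\operatorname{Im}\beta_j>0$. Indeed, $\beta^y$ is stable. If $G$ is stable and $\beta$ is such a point, then all zeros of $\tau\mapsto G(\beta+\tau p_{i\cdot})$ lie in the open lower half-plane. So $D_iG/G$ at $\beta$ is zero or has negative imaginary part, and $(q_i+D_i)G(\beta)\ne0$.

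A stable polynomial with non-negative coefficients is log-concave on $(0,\infty)^d$; see \cite[Theorem 4.5]{BBL} and \cite[Proposition 2.2 and Theorem 2.30]{BH}. Hence the matrix
$$
\Gamma_{ij}=\frac{-D_iD_j\log G_x(b)}{(q_i+D_i\log G_x(b))(q_j+D_j\log G_x(b))}
$$
is positive semi-definite. Direct differentiation gives
\begin{equation}\label{mixed}
\frac{A_t(x+e_i+e_j,y)A_t(x,y)}{A_t(x+e_i,y)A_t(x+e_j,y)}=1-\Gamma_{ij}.
\end{equation}

(2) By stability and Hurwitz's theorem, $\tau\mapsto G_x(b+\tau p_{i\cdot})$ has only real zeros. It has none with $\tau>-a_i/q_i$, because the argument is then a positive vector. Write the zeros as $-a_i/(q_iv_k)$ with $0<v_k\le1$. Then
$$
\Gamma_{ii}=\frac{\sum_kv_k^2}{(a_i+\sum_kv_k)^2}\le\gamma_i.
$$
The inequality holds because the convex function $\|v\|_2-\sqrt{\gamma_i}\,(a_i+\sum_kv_k)$ is non-positive at the vertices of the unit cube. It follows that $|\Gamma_{ij}|\le\sqrt{\gamma_i\gamma_j}$. So the logarithm of \eqref{mixed} is at most $-\log(1-\sqrt{\gamma_i\gamma_j})$ in absolute value.

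Write $h$ as a sum of $|h|$ signed unit vectors. Then $\Delta_h[\log A_t(\cdot,y)](x)$ is a signed sum of such logarithms, $|h_i||h_j|$ of them for each ordered pair $(i,j)$. All points involved lie in the box with corners $x\pm h$. With \eqref{point}, this proves \eqref{inf-1}.

Finally, let $j$ and $m$ attain the extrema defining $a_i$ and $\gamma_i$. For $x=0$ and $y=me_j$ we have $G_x=\beta_j^m$ and $\Gamma_{ii}=\gamma_i$. Thus $\kappa_t(e_i)=\log(1-\gamma_i)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{series}]
If all $s_i$ are infinite, apply Theorem \ref{infinite}. If all are finite, apply Theorem \ref{main} with $B=\{1\}$. Otherwise, let $B\ne[d]$ be a maximal block of consecutive infinite-server stations. Its predecessor and its successor are distinct, and each is either $0$ or a finite-server station. We repeat part (2) of the proof of Theorem \ref{main}, with $x=h=e_i$ for some $i\in B$. We take $\theta$ constant on $B$, larger by $1$ at the predecessor and smaller by $1$ at the successor, with $\theta_0=0$.

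Now $Z$ involves only edges that do not touch $B$. In the saturated network, the vertex $0$ and the finite-server stations emit independent Poisson streams whatever the state. So $Z$ is independent of the jumps across the cut, and its law does not depend on the initial state of $B$. Its mean is finite, since each $N_{ij}$ is bounded by a constant plus a Poisson variable. Thus \eqref{tilt} holds again, and $\kappa_t(e_i)=-\infty$.
\end{proof}

\end{document}
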